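# A Short Hardness Proof for Mondrian Multidimensional K-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

LeFevre, DeWitt and Ramakrishnan showed that deciding whether a table has a k-anonymous strict multidimensional partitioning of a given quality is NP-complete when the number of attributes is part of the input. This paper gives a simpler reduction. One direction is a count, and the other is a sequence of cuts. Unlike the original, the reduction needs no punctured box and no empty filler regions, and it remains valid when counts are written in unary. We also give a short proof, for totally ordered attributes, of the partition-size bound behind their approximation guarantee.

## 1. Introduction

Removing names from a table does not make it safe to publish, since attributes such as age and postal code may still single out a person. K-anonymity [7, 8] requires each released combination of such attributes to be shared by at least $k$ records. The Mondrian model of LeFevre, DeWitt and Ramakrishnan [5] achieves this by dividing the attribute space into boxes and reporting only the box of each record.

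Their main hardness theorem says that the associated decision problem is NP-complete [5, Theorem 1]. Its proof places the numbers of a Partition instance on unit vectors and encloses the two halves of a solution in two boxes. These boxes meet at the origin, so that vertex is deleted from one of them. The rest of the space must then be filled with empty regions.

This paper uses a different idea: *give every candidate equivalence class its own binary attribute*. Any candidate can then be split off by a single cut. This has three advantages:

- The reduction is *simpler*. Pieces made by cuts are automatically disjoint and cover the space, so there are no intersections to compute or repair and no gaps to fill.
- It *does not depend on boundary conventions*. The original reduction fails if regions must be products of intervals, because any such product containing two distinct unit vectors contains the origin.
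- It *proves more*. Hardness holds for unary counts, and for partitionings made by recursive cuts, which are the kind the Mondrian algorithm produces.

### 1.1. Basic Definitions

**Table** Attributes $X_1,\dots,X_d$ have totally ordered domains, each given as a bounded range of integers or reals. Their product is denoted $D$. A table is a multiset $P$ of $N$ *records*, each a point of $D$. It is presented as a list of distinct points with positive counts.

**Strict Multidimensional Partitioning** This is a partition of $D$ into box-shaped *regions* (Section 2.1). A region is *occupied* if it contains a record, and the records of an occupied region form an *equivalence class*.

**K-Anonymity** A partitioning is *k-anonymous* if every equivalence class has at least $k$ records.

### 1.2. Quality Metrics

For a partitioning with equivalence classes $E_1,\dots,E_t$, the two metrics used in [5] are

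$$C_{AVG}=\frac{N}{tk},\qquad C_{DM}=\sum_{j=1}^t |E_j|^2 .$$

A k-anonymous partitioning has $|E_j|\ge k$ for all $j$. Hence it has $C_{AVG}\ge 1$ and $C_{DM}\ge kN$, and

$$C_{AVG}\le 1\iff \text{every class has exactly } k \text{ records}\iff C_{DM}\le kN. \tag{1}$$

### 1.3. Paper Overview

Section 2 proves the hardness theorem by reduction from 3-Partition, and then the bound on partition size. Section 3 shows that the use of 3-Partition can be avoided. Sections 4 and 5 discuss earlier work and a remaining question. The only outside results used are the NP-completeness of the textbook problems from which we reduce.

## 2. Strict Multidimensional Partitioning

### 2.1. Regions and Cuts

In [5], a region is an axis-parallel box whose edges and vertices may be open or closed. This admits two readings. In both, we regard a region as a subset of $D$.

**Product Reading** A region is a product of $d$ intervals, each endpoint being open or closed.

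**Face Reading** A region is a closed box with any collection of its relatively open boundary faces (vertices, open edges, and so on) removed.

The face reading allows every product of intervals, and it is the one used by the proof in [5]. Theorems 1 and 2 hold under both.

**Allowable Cut** A *cut* divides a region into its parts with $X_i\le x$ and $X_i>x$, for some $i$ and $x$. It is *allowable* if each part contains at least $k$ records.

### 2.2. Hardness Result

**Decisional K-Anonymous Multidimensional Partitioning** The input is a $d$-dimensional domain, a table $P$, a positive integer $k$ and a positive rational $c$. The question is whether some k-anonymous strict multidimensional partitioning has $C_{AVG}\le c$.

**Theorem 1** *Under either reading, and with $d$ and $k$ part of the input, decisional k-anonymous multidimensional partitioning is NP-complete. This remains true when all attributes are binary, $c=1$, and counts are written in unary.*

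**Proof** We reduce from the following problem, which is NP-complete even for unary input [3, problem SP15].

**3-Partition** Given positive integers $B,a_1,\dots,a_{3q}$ with $B/4<a_i<B/2$ and $\sum_i a_i=qB$, can $\{1,\dots,3q\}$ be partitioned into triples $T$, each with $\sum_{i\in T}a_i=B$?

We may assume $q\ge2$. Create one binary attribute $X_T$ for every triple $T\subseteq\{1,\dots,3q\}$. For each $i$, create a point $p_i$ with count $a_i$, where

$$p_i.X_T=1\iff i\in T .$$

Set $k=B$ and $c=1$. The points are distinct and there are $\binom{3q}{3}$ attributes, so this is an instance of polynomial size.

Suppose the required partitioning exists. By (1), the counts in each occupied region add up to $B$. Since $B/4<a_i<B/2$, each such region holds exactly three of the $p_i$. These triples solve the 3-Partition instance.

Conversely, let $T_1,\dots,T_q$ be a solution. Start with the whole domain and, for $j=1,\dots,q-1$, cut off from what remains the part with $X_{T_j}=1$ (Figure 1). This divides the domain into $q$ products of intervals. Because the triples are disjoint, the $j$-th piece holds exactly the $p_i$ with $i\in T_j$. Every class therefore has $k$ records, and $C_{AVG}=1$. This completes the reduction.

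For membership in NP, list the occupied regions, of which there is at most one per distinct point. The verifier checks that they are disjoint, that they cover $P$, and that their counts satisfy the two inequalities.¹ □

| Point | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ | $p_7$ | $p_8$ | $p_9$ |
|---|---|---|---|---|---|---|---|---|---|
| Count | 6 | 7 | 6 | 8 | 7 | 6 | 6 | 6 | 8 |
| $X_{\{1,3,4\}}$ | 1 | 0 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |
| $X_{\{2,5,6\}}$ | 0 | 1 | 0 | 0 | 1 | 1 | 0 | 0 | 0 |
| Piece | 1 | 2 | 1 | 1 | 2 | 2 | 3 | 3 | 3 |

**Figure 1. Two cuts give three classes of size $k=20$ (other attributes omitted)**

All the cuts in the proof are allowable, so the problem stays NP-hard when only partitionings made by recursive allowable cuts are admitted. By (1), the same reduction works for $C_{DM}$ with threshold $kN$.

> ¹ This is the certificate of [5], and we record the encoding details left implicit there. Let $P$ have $n$ distinct points. Under the face reading, first remove from each region all boundary faces that hold no record. Each listed region is then a union of at most $n+1$ products of intervals, so the checks take polynomial time. On a real axis, only the order of the endpoints and data values matters, so the endpoints can be taken to be short rationals. Unoccupied regions need not be listed, because they can always be supplied. Divide each axis into the listed endpoints and the intervals they leave. Each resulting product cell lies inside a listed region or misses all of them, and the cells of the second kind complete the partitioning.

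### 2.3. Bounds on Partition Size

The approximation guarantee of [5] rests on a bound for regions that cannot be cut further [5, Theorem 2].

**Minimal Partitioning** A k-anonymous strict multidimensional partitioning is *minimal* if none of its regions has an allowable cut.

**Theorem 2** *Let $P$ be a table on $d$ totally ordered attributes in which no point occurs more than $m$ times. Every region of a minimal partitioning holds at most $2d(k-1)+m$ records. For all $d,k,m\ge1$, some table with integer attributes attains this bound.*

**Proof** To attain the bound, take $m$ copies of the origin and $k-1$ distinct nonzero integer points on each of the $2d$ coordinate half-axes. In any cut, the side without the origin holds records from at most one half-axis, hence fewer than $k$. The partitioning with a single region is therefore minimal.

For the upper bound, fix an occupied region. On each axis, mark its $k-1$ lowest and $k-1$ highest records, breaking ties arbitrarily. At most $2d(k-1)$ records are marked. Suppose two unmarked records $r,s$ had $r.X_i<s.X_i$. The cut at $r.X_i$ would put $r$ and the $k-1$ lowest records on one side, and $s$ and the $k-1$ highest on the other, so it would be allowable. Hence all unmarked records coincide, and there are at most $m$ of them. □

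The guarantee now follows as in [5]. If $N\ge k$, making allowable cuts until none remains gives a minimal partitioning. With $M=2d(k-1)+m$, it has $C_{AVG}\le M/k$ and $C_{DM}\le MN$. By Section 1.2, both values are within a factor $M/k$ of optimal.

## 3. Hardness without 3-Partition

The problem 3-Partition involves no geometry, but its NP-completeness takes longer to prove than that of Partition. We used it to treat both readings, and unary counts, in one argument. For NP-hardness under a single reading, a more basic problem suffices.

Under the face reading, every subset of $D=\{0,1\}^d$ is a region, namely the unit cube with the other vertices removed. Place positive counts $a_1,\dots,a_n$ with sum $2k$ on any distinct points, and set $c=1$. By (1), the question is whether the $a_i$ split into two parts of equal sum. This is the NP-complete problem Partition [3, problem SP12], and the argument is that of [5] with its boxes stripped away.

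Under the product reading, the cuts of Section 2.2 give a reduction that uses no arithmetic.

**Theorem 3** *Under the product reading, and with $d$ part of the input, decisional k-anonymous multidimensional partitioning is NP-complete for binary attributes, $k=3$ and $c=1$.*

**Proof** We reduce from the following NP-complete problem [3, problem SP2].

**Exact Cover by 3-Sets** Given three-element subsets $S_1,\dots,S_d$ of a finite set $U$, do some of them partition $U$?

Give each $u\in U$ one record in $\{0,1\}^d$, with $X_j=1$ exactly when $u\in S_j$. Add three extra records at the origin.

Suppose the required partitioning exists. By (1), every class has three records, so the region $R_0$ containing the origin holds only the extra ones. Let $R$ be any other occupied region. As $R$ and $R_0$ are disjoint products, their factors in some coordinate $j$ are disjoint. The factor of $R_0$ contains $0$, so $X_j=1$ throughout $R$. The three records in $R$ are thus those of $S_j$, and the occupied regions other than $R_0$ give an exact cover.

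Conversely, given an exact cover, cut off the part with $X_j=1$ for each of its sets $S_j$ in turn. Each piece holds the three records of its set, and the remainder holds the three extra records.

Membership in NP was shown in Theorem 1. □

## 4. Related Work

The model, the NP-completeness statement and the bound of Theorem 2 are due to LeFevre, DeWitt and Ramakrishnan [5]. So is the use of $c=1$ to force classes of size exactly $k$. Their proof of the size bound argues by contradiction from the coordinatewise median. Ours makes the same count without the median, so the gain there is modest. The extremal example is theirs, with the outer points spread along the axes so that it also applies when $m<k-1$.

The closest later work is by Du, Eppstein, Goodrich and Lueker [2]. They observe that anonymizing one *unordered* attribute, whose values may be grouped arbitrarily, contains 3-Partition as a special case. That observation is the counting half of our proof of Theorem 1. What we add is that one attribute per triple makes all the required groupings available to boxes. They also prove hardness for rectangles in the plane with classes of size exactly three, using corridors and tuple, chooser and crossing gadgets. Strong NP-hardness and hardness for $k=3$ were therefore already known for rectangles, and their result is stronger than ours with respect to dimension. They also use three identical points as an obstacle, as we do in Theorem 3. Berman, DasGupta and Muthukrishnan [1] study the related problem of tiling an array with rectangles of prescribed minimum weight.

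Encoding a set system by incidence vectors is standard. Meyerson and Williams [6] use it to prove hardness of k-anonymity under suppression. Splitting off the sets of an exact cover by a chain of binary tests, with three added elements left at the end, goes back to the proof by Hyafil and Rivest [4] that constructing optimal decision trees is NP-complete. Our cuts adapt that device.

## 5. Conclusion and Future Work

When the number of attributes is part of the input, hardness of strict multidimensional k-anonymization needs almost no geometry. One attribute per candidate class lets successive cuts realize any solution, and counting gives the converse.

All the reductions given here use an unbounded number of attributes, as does the one in [5]. It would be interesting to find a comparably short proof in fixed dimension, where the proof in [2] relies on gadgets.
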